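# Exact Sample Size Requirements for Perceptrons with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Using Poisson clumping and a simulation, Turmon and Fine estimated that a perceptron with inputs uniform on a $d$-dimensional cube needs $5.4\,d/\epsilon^2$ samples before every net has training error within $\epsilon$ standard deviations of its true error. We ask what the true coefficient is, and how it depends on the shape of the input region.

The shape turns out not to matter. For every centered log-concave input density and every rule for assigning labels, the largest gap between training error and true error is asymptotic to $(\kappa/2)\sqrt{d/n}$, where $\kappa=2.1813\ldots$ has a closed form. For symmetric densities, the gap at each net is at most about $\kappa\sqrt{d/n}$ standard deviations, plus a term of order $d/n$. Apart from that term, 5.4 is to be replaced by $\kappa^2=4.758\ldots$. The main tool is a central limit theorem for convex bodies that describes all directions at once, including those whose marginals are far from normal.

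## 1 Introduction

### 1.1 Background

Turmon and Fine [26] sought sample size estimates that take account of the data distribution. They replaced the difference between training error and true error by a Gaussian process on weight space, and estimated its supremum through the volume of a clump of correlated weights. For a perceptron with inputs uniform on a cube, this heuristic gave the coefficient 5.4.

Their program raises a question. How much of this number is owed to the cube? Would a ball, a simplex, or another labeling rule give a different one? We show that all of these give the same leading coefficient for the largest gap, and we compute it.

Most projections of a high-dimensional convex body are nearly normal, but this does not settle the matter. A supremum over weights examines exponentially many directions, so an exponentially small set of exceptions could determine it. The cube already has such exceptions: the weight vectors with a few large coordinates. Much of our work goes into showing that exceptional directions never increase the coefficient.

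### 1.2 Problem Setup

The nets are $\eta(x;w)=1_{[0,\infty)}(w\cdot x)$ with $x\in R^d$ and $w\neq0$. The training set $\mathcal T$ consists of $n$ independent copies of $(x,y)$. The input $x$ has a log-concave density with mean zero. The label $y\in\{0,1\}$ may depend on $x$ in any way, with or without noise. Put

$$\mathcal E(w)=P(\eta(x;w)\ne y),\qquad \nu_{\mathcal T}(w)=\frac1n\sum_{i=1}^n1\{\eta(x_i;w)\ne y_i\},\qquad \sigma^2(w)=\mathcal E(w)(1-\mathcal E(w)).$$

An invertible linear map of the inputs leaves the architecture unchanged. We therefore take $x$ to have identity covariance and $w$ to lie on the unit sphere $\mathcal W$.

Limits are taken as $d\to\infty$ along an arbitrary sequence of such laws, so they are uniform over the laws. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\Phi$ is the standard normal distribution function.

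Write

$$S(w)=n(\nu_{\mathcal T}(w)-\mathcal E(w)),\qquad \Delta(w,w')=P(\eta(x;w)\ne\eta(x;w')).$$

As in [26], $Z$ is the centered Gaussian process with the covariance of $S/\sqrt n$. Let $Y(w)=Z(w)+\mathcal E(w)g_0$, where $g_0$ is an independent standard normal. The expected maxima of $Y$ and $Z$ over any set differ by at most 1, and

$$EY(w)^2\le1,\qquad E(Y(w)-Y(w'))^2=\Delta(w,w'). \tag{1}$$

## 2 Known Results

The order $\sqrt{d/n}$ of the largest gap is classical [25]. Balcan and Long [3] obtain sample sizes of optimal order for log-concave inputs, and Kontorovich and Larsen [20] study finer worst-case rates for halfspaces. Results of this kind leave the constant undetermined.

Constants have mostly been approached by the nonrigorous replica method. Engel and Van den Broeck [14] studied the largest gap in this way. Györgyi [15] describes continuous replica symmetry breaking in a heavily loaded perceptron and its relation to spherical spin glasses. Abbara et al. [1] express Rademacher complexity as a ground state energy. A recent preprint [24] proves a variational formula for the free energy of the spherical random perceptron at fixed $n/d$.

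Two kinds of normal approximation are relevant. The first replaces $S$ by $Z$ [5, 8, 9], but does not evaluate the supremum. We need only a simple version of it. The second replaces the inputs by normal ones. Klartag's theorem [18] does so for most directions, while the universality theorem of Montanari and Saeed [23] assumes that every admissible weight vector has a nearly normal projection. That assumption fails on the full sphere, even for the cube. We know of no earlier determination of the constant for general log-concave inputs.

We use the following published facts.

**Log-concave laws.** Every two-dimensional marginal of $x$ has a density that is at most $Ce^{-c|z|}$ everywhere and at least $c$ for $|z|\le c$ (see [22, 3]). Integration in the plane gives, for unit vectors $w,w',t$ and $\rho>0$,

$$c|w-w'|\le\Delta(w,w')\le C|w-w'|, \tag{2}$$

$$P\big(|w\cdot x|\le\rho\max(1,|t\cdot x|)\big)\le C\rho,\qquad E\Big[\frac{(t\cdot x)^2}{(w\cdot x)^2};\,|w\cdot x|>\rho\Big]\le \frac C\rho. \tag{3}$$

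Klartag [19] proved that a log-concave vector in $R^d$ with identity covariance satisfies the Poincaré inequality

$$\operatorname{Var}f\le C\log d\;E|\nabla f|^2. \tag{4}$$

**Gaussian maxima** [4, 21]. If centered Gaussian processes on a finite set $A$ satisfy $E(X_a-X_b)^2\le E(X'_a-X'_b)^2+\delta$ for all $a,b$, then

$$E\max X\le E\max X'+\sqrt{\delta\log|A|}. \tag{5}$$

This is the Sudakov–Fernique inequality, applied after adding independent $N(0,\delta/2)$ variables to $X'$. If all variances are at most 1, the maximum has variance at most 1, and Gaussian concentration gives

$$E\max_{B_1\cup\dots\cup B_m}X\le\max_jE\max_{B_j}X+\sqrt{2\log m}. \tag{6}$$

Let $g$ be standard normal in $R^d$. The dual Sudakov inequality states that, for any seminorm, the Euclidean unit ball can be covered by $\exp(C(E\|g\|/\delta)^2)$ seminorm balls of radius $\delta$.

**Spherical spin glasses.** Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $H_\xi$ be the centered Gaussian process on $\mathcal W$ with covariance $\xi(w\cdot w')$. The ground state formula of Chen and Sen [7] and of Jagannath and Tobasco [17], in the form of [16, Theorem 2.1], is

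$$\lim_{d\to\infty}\frac{E\max H_\xi}{\sqrt d}=\inf_\phi Q(\xi,\phi),\qquad Q(\xi,\phi)=\frac12\Big[\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\Big]. \tag{7}$$

The infimum is over continuous, positive, nonincreasing, concave functions on $[0,1]$.

## 3 Sample Size for Log-Concave Inputs

Define

$$\kappa=\sqrt{\frac2\pi}\left(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\right)=2.1813\ldots$$

**Theorem 1 (Largest gap)** *If $d\to\infty$ and $n/d\to\infty$, then*

$$\sqrt{\frac nd}\;\sup_{w}|\nu_{\mathcal T}(w)-\mathcal E(w)|\longrightarrow\frac\kappa2$$

*in mean and in probability. The same holds for the nets $1_{[b,\infty)}(w\cdot x)$ with an adjustable bias $b$, and then $x$ need not have mean zero.*

Taking $y=0$ shows that the empirical measure of any log-concave density has discrepancy $(1.0906\ldots+o(1))\sqrt{d/n}$ over halfspaces.

**Theorem 2 (Normalized gap)** *Suppose also that $x$ and $-x$ have the same law. For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. For any fixed $\tau>0$, with probability tending to one as $d\to\infty$, uniformly in $n$,*

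$$|\nu_{\mathcal T}(w)-\mathcal E(w)|\le(\kappa+\delta)\max(\sigma(w),\tau)\sqrt{\frac dn}+C_\delta\frac dn\qquad\text{for all }w. \tag{8}$$

Since $\sigma\le1/2$, Theorem 1 shows that $\kappa$ cannot be lowered in (8) for any sequence of laws.

**Corollary 1 (Critical sample size)** *Let the input density be symmetric, and let $n=\lceil\theta d/\epsilon^2\rceil$ with $\theta$ and $\epsilon$ fixed. Consider the event*

$$\sup_w\frac{|\nu_{\mathcal T}(w)-\mathcal E(w)|}{\max(\sigma(w),K\epsilon)}\le\epsilon. \tag{9}$$

*If $\theta>\kappa^2$, there is a $K=K(\theta)$ such that (9) has probability tending to one for every $\epsilon$. If $\theta<\kappa^2$, then for every $K$ and all sufficiently small $\epsilon$ its probability tends to zero.*

*Remark 1.* The criterion in [26] is (9) with $K=0$. The two agree for small $\epsilon$ when the best net has error bounded away from zero. In general they differ only at nets whose error is within $O(\epsilon^2)$ of 0 or 1. We control those nets only up to a constant factor. In particular, we do not determine the coefficient in the separate estimate $5.4\,d/\epsilon$ that [26] gives for nets with no training errors.

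*Remark 2.* Some hypothesis on the inputs is needed. If $x$ is uniform on the $d$ coordinate vectors and $y=0$, the largest gap is a total variation distance, and it is asymptotic to $\sqrt{d/(2\pi n)}$.

## 4 Normal Input Example

For normal inputs, $\Delta(w,w')=\arccos(w\cdot w')/\pi$. Let $H$ be the centered Gaussian process on $\mathcal W$ with covariance $\xi(w\cdot w')$, where from now on $\xi(q)=(2/\pi)\arcsin q$. Then

$$E(H(w)-H(w'))^2=\frac4\pi\arccos(w\cdot w')\le2|w-w'|, \tag{10}$$

so $Y$ has the increments of $H/2$. This process will be the reference for all other inputs. Reading a leading constant from a spin glass in this way follows the pattern of Dembo, Montanari and Sen [11].

**Lemma 1 (Arcsine process)** *$E\max_{\mathcal W}H/\sqrt d\to\kappa$. Restricting the maximum to a $\rho$-dense subset, with $\rho\le1/2$, lowers its mean by at most $C\sqrt{d\rho\log(1/\rho)}$.*

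*Proof.* By (10), the covering numbers in the canonical metric are at most $(C/s^2)^d$ at radius $s$. Dudley's entropy bound gives the second assertion.

Let $\xi_m$ be the Taylor polynomial of $\xi$ of degree $m$. The coefficients of $\xi$ are nonnegative, so $H$ is the sum of $H_{\xi_m}$ and an independent remainder. The remainder obeys the increment bound in (10) and has variance $1-\xi_m(1)\to0$. By Dudley's bound its expected maximum, divided by $\sqrt d$, tends to zero with $m$ uniformly in $d$. By (7) it remains to prove that $\inf_\phi Q(\xi_m,\phi)\to\kappa$.

Put $q_0=1/\sqrt2$. We have

$$\frac{\xi'(q)}q=\frac2{\pi q\sqrt{1-q^2}}\ge\frac4\pi=\frac{\xi'(q_0)}{q_0}=\xi''(q_0),\qquad \xi''(q)=\frac{2q}{\pi(1-q^2)^{3/2}}.$$

The substitution $q=(1+s^4)^{-1/2}$ gives

$$q_0\sqrt{4/\pi}+\int_{q_0}^1\sqrt{\xi''}\,dq=\sqrt{\frac2\pi}\Big(1+\int_0^1\frac{2\,ds}{1+s^4}\Big)=\kappa. \tag{11}$$

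For the upper bound take $\phi_*(q)=\xi''(\max(q,q_0))^{-1/2}$. This function is nonincreasing. It is concave because on $(q_0,1)$

$$\frac{\phi_*''}{\phi_*}=\frac{3(1-2q^2)}{4q^2(1-q^2)^2}\le0.$$

Using $\phi_*+\delta$ in (7) and letting $\delta\downarrow0$ yields $\inf_\phi Q(\xi_m,\phi)\le Q(\xi,\phi_*)$, which equals (11).

For the lower bound let $a_m=\inf_{0<q\le q_0}\xi_m'(q)/q$, so that $a_m\to4/\pi$. For admissible $\phi$, integration by parts and $\phi'\le0$ give

$$\xi_m'(0)\phi(0)+\int_0^{q_0}\xi_m''\phi=\xi_m'(q_0)\phi(q_0)-\int_0^{q_0}\xi_m'\phi'\ge a_m\int_0^{q_0}\phi.$$

The arithmetic–geometric mean inequality now gives $Q(\xi_m,\phi)\ge q_0\sqrt{a_m}+\int_{q_0}^1\sqrt{\xi_m''}$. This tends to (11) by monotone convergence. ∎

## 5 Passing to the Gaussian Process

Let $\mathcal W(\bar\sigma)=\{w:\sigma(w)\le\bar\sigma\}$. We reduce the supremum of $S$ over this set to a finite Gaussian maximum, with errors that scale correctly in $\bar\sigma$. Both lemmas hold equally for $-S$. The first is a standard Lindeberg argument [5, 8].

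**Lemma 2 (Normal replacement)** *If $A\subseteq\mathcal W(\bar\sigma)$ is nonempty and $\log|A|\le Ld$ with $L\ge1$, then*

$$\big|E\max_AS-\sqrt n\,E\max_AZ\big|\le CL\big((n\bar\sigma^2)^{1/3}d^{2/3}+d\big).$$

*Proof.* For $0<\beta\le1$, the function $F(s)=\beta^{-1}\log\sum_{w\in A}e^{\beta s_w}$ is within $Ld/\beta$ of the maximum. Let $\pi_w(s)=\partial F/\partial s_w$. These weights sum to one. By Jensen's inequality,

$$\pi_w(s+uX)\le\pi_w(s)e^{\beta u(X_w-\bar X)},\qquad \bar X=\sum_w\pi_w(s)X_w.$$

The third derivative of $F(s+uX)$ in $u$ is $\beta^2$ times a third central moment under the weights $\pi(s+uX)$. Its absolute value is therefore at most

$$8\beta^2\sum_w\pi_w(s)|X_w|^3e^{\beta u(X_w-\bar X)}.$$

For $0\le u\le1$ this has mean at most $C\beta^2\bar\sigma^2$, whether $X$ is one summand of $S$ or a copy of $Z$. The two have the same first and second moments. Replacing the summands one at a time thus changes $EF$ by at most $Cn\beta^2\bar\sigma^2$. Take $\beta=\min(1,(d/n\bar\sigma^2)^{1/3})$. ∎

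**Lemma 3 (Finite subset)** *For each $\delta>0$ there is an $L_\delta$ such that every nonempty $\mathcal W(\bar\sigma)$ has a subset $A$, not depending on $n$, with $\log|A|\le L_\delta d$ and*

$$E\sup_{\mathcal W(\bar\sigma)}S\le E\max_AS+\delta\bar\sigma\sqrt{nd}+L_\delta d.$$

*Proof.* We first treat very close nets. Put $\rho=d/n$ and

$$N(w)=\max_{|w'-w|\le\rho}\#\{i:\eta(x_i;w')\ne\eta(x_i;w)\}.$$

Let $a_i=|w\cdot x_i|$, $\tilde x_i=x_i1\{a_i>\rho\}/a_i$, and $h(s)=\min(1,(2|s|-1)_+)$. A disagreement at $x_i$ forces $a_i\le|(w'-w)\cdot x_i|$, so

$$N(w)\le\#\{i:a_i\le\rho\}+\sup_{|t|\le\rho}\sum_ih(t\cdot\tilde x_i).$$

By (3), $P(a_i\le\rho)$ and $Eh(t\cdot\tilde x_i)$ are at most $C\rho$, and $E|\tilde x_i|^2\le Cd/\rho$. Symmetrization and contraction [21] give

$$EN(w)\le Cn\rho+C\rho\sqrt{nd/\rho}\le Cd.$$

A supremum of sums of indicators is self-bounding, so $\log Ee^{N(w)}\le(e-1)EN(w)$ [4, Theorem 6.12]. Hence for any finite $B$,

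$$E\max_BN\le Cd+\log|B|. \tag{12}$$

On $\mathcal W(\bar\sigma)$, either $\mathcal E$ or $1-\mathcal E$ is at most $2\bar\sigma^2$. Two nets of the same kind have $\Delta\le4\bar\sigma^2$. By (2), the set therefore lies in two balls of radius $C\bar\sigma^2$. For $j\ge1$ let $A_j$ be a maximal $\rho_j$-separated subset, where $\rho_j=4^{-j}\bar\sigma^2$. Then $\log|A_j|\le Cjd$.

Fix $j_0\geq 1$, and let $J$ be the least integer $J\ge j_0$ with $n\rho_J\le d$. For $j_0\le j<J$, link each point of $A_{j+1}$ to a nearest point of $A_j$. By (2) and Bernstein's inequality, the largest increment of $S$ along these links has mean at most

$$C\big(\sqrt{n\rho_j\,jd}+jd\big)\le Cj2^{-j}\bar\sigma\sqrt{nd},$$

where we used $d<n\rho_j$.

By (12) and (2), the last step, from $A_J$ to all of $\mathcal W(\bar\sigma)$, costs at most $CJd$. This equals $Cj_0d$ if $J=j_0$, and is at most $CJ2^{-J}\bar\sigma\sqrt{nd}$ otherwise. Take $A=A_{j_0}$ with $j_0$ large in terms of $\delta$. ∎

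## 6 Normal Approximation in All Directions

The function

$$\psi(t)=e^{|t|^2/2}\,Ee^{it\cdot x}$$

is identically one for normal inputs. For other inputs it need not be close to one. We show that its gradients nevertheless form a small set. Define the seminorm

$$\|v\|_*=\sup\{|v\cdot\nabla\psi(t)|:|t|^2\le(\log d)/20\}.$$

Whenever $t$ and $t+v$ both lie in the indicated ball,

$$|\psi(t+v)-\psi(t)|\le\|v\|_*. \tag{13}$$

**Theorem 3 (Width of the non-normal part)** *If $x$ is log-concave with mean zero and identity covariance, and $g$ is standard normal in $R^d$, then $E\|g\|_*\le Cd^{1/3}$.*

What matters is that the bound is $o(\sqrt d)$. Measuring a function by the size of its set of gradients is an idea of Chatterjee and Dembo [6] and of Eldan [13]. The matrix $M$ below is a truncated form of the Stein kernel of [10], and the third-moment estimate is of a kind familiar from stochastic localization [12].

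*Proof.* Let $z$ be $x$ plus an independent standard normal vector, and let $\varphi(t)=Ee^{it\cdot z}$. Then $\psi(t)=e^{|t|^2}\varphi(t)$, so

$$\nabla\psi(t)=e^{|t|^2}\big(\nabla\varphi(t)+2t\varphi(t)\big). \tag{14}$$

The vector $z$ has covariance $2I$ and a smooth log-concave density $e^{-V}$. By (4) it satisfies a Poincaré inequality with constant $C_P=C\log d$. Differentiation gives $\nabla^2V(z)=I-\operatorname{Cov}(x\mid z)$, so $0\preceq\nabla^2V\preceq I$.

*Step 1: the Hessian is Lipschitz.* Given $z$, the density of $x$ is a log-concave function times $e^{-|x|^2/2}$. By the Brascamp–Lieb inequality it has Poincaré constant at most 1. Let $\bar x=x-E[x\mid z]$. For a symmetric matrix $B$, the derivative of $\operatorname{tr}(B\operatorname{Cov}(x\mid z))$ in a unit direction $v$ is $\operatorname{Cov}(v\cdot\bar x,\ \bar x\cdot B\bar x\mid z)$. The two conditional variances are at most $1$ and $4E[|B\bar x|^2\mid z]\le4\|B\|_{HS}^2$, respectively. Hence, in the Hilbert–Schmidt norm,

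$$\|\nabla^2V(z)-\nabla^2V(z')\|_{HS}\le2|z-z'|. \tag{15}$$

*Step 2: integration by parts.* Let $X_s$ solve $dX_s=-\nabla V(X_s)ds+\sqrt2\,dW_s$ with $X_0=z$, where $W$ is Brownian motion. Its Jacobian $J_s(z)$ with respect to $z$ solves

$$\dot J_s=-\nabla^2V(X_s)J_s,\qquad J_0=I.$$

Convexity of $V$ gives $\|J_s\|_{op}\le1$. In particular, two solutions with the same noise satisfy $|X_s-X'_s|\le|z-z'|$. The difference $D_s$ of their Jacobians satisfies

$$\dot D_s=-\nabla^2V(X_s)D_s-\big(\nabla^2V(X_s)-\nabla^2V(X_s')\big)J_s(z').$$

By (15), $\|D_s\|_{HS}\le2s|z-z'|$. Set $T=C_P\log d$ and $M(z)=\int_0^TE_W J_s(z)^\top ds$. Then

$$\|M(z)\|_{op}\le T,\qquad\|M(z)-M(z')\|_{HS}\le T^2|z-z'|. \tag{16}$$

Let $P_s$ be the semigroup of the diffusion. It is reversible for the law of $z$, with Dirichlet form $E\,\nabla f\cdot\nabla h$ [2]. Fix $g$ and put $h(z)=g\cdot z$. Then $\int_0^T\nabla P_sh\,ds=Mg$, so for smooth Lipschitz $f$,

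$$E[fh]-E[fP_Th]=E[\nabla f\cdot Mg].$$

The Poincaré inequality gives $\|P_Th\|_2\le e^{-T/C_P}\|h\|_2=\sqrt2|g|/d$. Choosing first $f=t\cdot z$ and then $f=e^{it\cdot z}$, we obtain

$$2g\cdot t=t\cdot(EM)g+O(|t||g|/d),\qquad g\cdot\nabla\varphi(t)=-E[(t\cdot Mg)e^{it\cdot z}]+O(|g|/d).$$

Put $\bar M=M-EM$ and $\Sigma_g=E_z[(\bar Mg)(\bar Mg)^\top]$. Multiply the first identity by $\varphi(t)$, add the second, and apply Cauchy–Schwarz. For all $t$,

$$\big|g\cdot(\nabla\varphi(t)+2t\varphi(t))\big|\le|t|\,\|\Sigma_g\|_{HS}^{1/2}+C(1+|t|)|g|/d. \tag{17}$$

*Step 3: averaging over $g$.* Let $z'$ be an independent copy of $z$, and put $B=\bar M(z)^\top\bar M(z')$. Then $\|\Sigma_g\|_{HS}^2=E_{z,z'}(g\cdot Bg)^2$, and

$$E_g(g\cdot Bg)^2\le(\operatorname{tr}B)^2+2\|B\|_{HS}^2.$$

By (16), $\|B\|_{HS}^2\le16T^4d$. For fixed $z'$, the function $z\mapsto\operatorname{tr}B$ has mean zero and Lipschitz constant at most $T^2\cdot2T\sqrt d$. Its second moment is therefore at most $4C_PT^6d$. It follows that

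$$E\|\Sigma_g\|_{HS}^2\le Cd\log^{13}d.$$

By (14) and (17), $E\|g\|_*\le Cd^{1/20}d^{1/4}\log^4d\le Cd^{1/3}$. ∎

Markov's inequality and the dual Sudakov inequality give the two consequences we need.

**Corollary 2** *(a) The set $\mathcal G=\{w\in\mathcal W:\|w\|_*\le d^{-1/12}\}$ has uniform measure at least $1-Cd^{-1/12}$.*

*(b) The sphere can be divided into at most $\exp(Cd^{5/6})$ cells, each of diameter at most $2d^{-1/12}$ in $\|\cdot\|_*$.*

By (13), every pair of directions in $\mathcal G$ has nearly jointly normal projections. Part (b) covers the remaining directions. On a suitable piece of a cell, the projections will turn out to be one common variable plus independent Gaussian terms.

## 7 Upper Bounds via a Common Component

The common variable acts as a random bias. Such a bias makes nets agree more often, which lowers the supremum. It also allows their error to move away from $1/2$, which lowers $\sigma$ and so raises the normalized gap. The next inequality says that the first effect is at least as strong as the second. Write $\chi(s)=2\Phi(s)-1$.

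**Lemma 4 (Random bias)** *If $U$ is zero or has a symmetric log-concave density, then*

$$Ee^{-U^2/2}+\big(E\chi(|U|)\big)^2\le1.$$

*Proof.* The case $U=0$ is clear. Otherwise $|U|$ has a nonincreasing density, so it is a mixture of uniform laws on intervals $[0,a]$. By Jensen's inequality it suffices to treat one such law. With $\bar h(a)=a^{-1}\int_0^a(1-e^{-s^2/2})ds$, we must prove

$$\int_0^a\chi(s)\,ds\le F(a):=a\sqrt{\bar h(a)}. \tag{18}$$

Suppose $a\le2$, and put $u=a^2/2$ and $h=1-e^{-u}$. Differentiation gives $F'(a)^2=h+(h-\bar h)^2/(4\bar h)$. Jensen's inequality gives

$$h-\bar h=2u\int_0^1t^2e^{-ut^2}dt\ge\frac{2u}3e^{-3u/5},\qquad \bar h\le1-e^{-u/3}\le\frac{u/3}{1+u/6}.$$

The function $(1+u/6)e^{-u/5}$ is decreasing and $u\le2$, so

$$F'(a)^2-h\ge\tfrac13(1+u/6)e^{-u/5}\,ue^{-u}\ge0.29\,ue^{-u}.$$

A square has no more standard Gaussian measure than the centered disc of equal area. This is Pólya's bound $\chi(a)^2\le1-e^{-4u/\pi}$, and it gives

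$$\chi(a)^2-h\le(4/\pi-1)ue^{-u}\le0.28\,ue^{-u}.$$

Since $F'>0$, we have $F'\ge\chi$ on $(0,2]$, and (18) follows by integration.

Suppose $a\ge2$. Then $m=\int_0^a(1-\chi)\ge\int_0^2(1-\chi)=0.7809\ldots$, and $m\le a$. Inequality (18) is equivalent to $\int_0^ae^{-s^2/2}ds\le m(2-m/a)$. The left side is below $\sqrt{\pi/2}<1.254$, and the right side is at least $0.78\times1.61>1.255$. ∎

**Theorem 4 (Gaussian upper bound)** *Let $A_d\subseteq\mathcal W$ be nonempty with $\log|A_d|=O(d)$, and put $\Gamma=\limsup E\max_{A_d}Z/\sqrt d$. Then $\Gamma\le\kappa/2$. If the input densities are symmetric and $A_d\subseteq\mathcal W(\bar\sigma)$ for a fixed $\bar\sigma$, then $\Gamma\le\kappa\bar\sigma$.*

*Proof.* We work with $Y$, and pass to subsequences freely. Call a sequence of subsets $B_d\subseteq A_d$, defined for infinitely many $d$, *full* if $E\max_{B_d}Y/\sqrt d\to\Gamma$. Full sequences exist. By (6), if each set in a full sequence is covered by $e^{o(d)}$ of its subsets, we can choose one subset for each $d$ and obtain another full sequence.

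*Step 1: the smallest cap.* Let $a$ be the supremum of

$$\liminf_d\ \min_{w\in B_d}w\cdot e_d$$

over all full sequences and all unit vectors $e_d$. Splitting into hemispheres shows that $a\ge0$. A diagonal argument shows that the supremum is attained, and we fix $B_d,e_d$ attaining it.

Subdivide $B_d$ by the cells of Corollary 2(b), and by the values of $w\cdot e_d$ and $\mathcal E(w)$ to accuracy $1/d$. After selecting a full sequence of pieces and a subsequence, we have, uniformly for $w,w'\in B_d$,

$$\|w-w'\|_*\to0,\qquad \mathcal E(w)\to p,\qquad w\cdot e_d\to a \tag{19}$$

for some $p\in[0,1]$. The last limit equals $a$ because $a$ is maximal.

If $a=1$, then $\Delta\to0$ uniformly on $B_d$ by (2), and (5) gives $\Gamma=0$. So assume $r=\sqrt{1-a^2}>0$. Let $\tilde w$ be the unit vector along the component of $w$ orthogonal to $e_d$. Then $w=ae_d+r\tilde w+o(1)$ in Euclidean norm.

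*Step 2: the center of the cap is nearly an average.* Fix an integer $k$ and $0<\delta<1$. We claim that for large $d$ there are $w_1,\dots,w_k\in B_d$ with $|\tilde w_i\cdot\tilde w_j|\le\delta$ for $i\ne j$.

If not, then along a subsequence a maximal such family has fewer than $k$ members. The corresponding sets $\{w\in B_d:\pm\tilde w\cdot\tilde w_j>\delta\}$ cover $B_d$. Hence there are unit vectors $f_d\perp e_d$ for which $\{w\in B_d:\tilde w\cdot f_d>\delta\}$ is full. On these sets,

$$w\cdot\frac{ae_d+r\delta f_d}{\sqrt{a^2+r^2\delta^2}}\ge\sqrt{a^2+r^2\delta^2}-o(1).$$

This contradicts the maximality of $a$ and proves the claim.

Now let $k\to\infty$ and $\delta\to0$ slowly with $d$, and put $u=k^{-1}\sum_jw_j$. Then $|u-ae_d|\to0$. Since $u$ is an average of points of $B_d$, (19) also gives $\|w-u\|_*\to0$ uniformly on $B_d$.

*Step 3: the joint law of the projections.* The variables $u\cdot x/r$ have bounded variance, so we may assume that they converge in law to some $U$. Take any $w,w'\in B_d$ along a subsequence on which $\tilde w\cdot\tilde w'\to q$. For fixed reals $\alpha,\beta,\beta'$ put

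$$t=\big(\alpha u+\beta(w-u)+\beta'(w'-u)\big)/r.$$

By (13) and Step 2,

$$\psi(t)=\psi(\alpha u/r)+o(1),\qquad |t|^2=|\alpha u/r|^2+\beta^2+2q\beta\beta'+\beta'^2+o(1).$$

Consequently $Ee^{it\cdot x}\to Ee^{i\alpha U}\,e^{-(\beta^2+2q\beta\beta'+\beta'^2)/2}$. In other words,

$$r^{-1}(u\cdot x,\ w\cdot x,\ w'\cdot x)\ \Longrightarrow\ (U,\ U+G,\ U+G'), \tag{20}$$

where $(G,G')$ is a standard normal pair with correlation $q$, independent of $U$.

The derivative in $q$ of $P(G>s,G'>s)$ is the bivariate normal density at $(s,s)$. The probability that $G$ and $G'$ lie on opposite sides of $s$ is thus

$$\frac1\pi\int_q^1\frac{e^{-s^2/(1+v)}}{\sqrt{1-v^2}}\,dv\le e^{-s^2/2}\,\frac{\arccos q}\pi.$$

Let $\lambda=Ee^{-U^2/2}$. The variable $U+G$ has no atoms, and the pairs in (20) were arbitrary. Therefore, uniformly on $B_d$,

$$\Delta(w,w')\le\frac\lambda\pi\arccos(\tilde w\cdot\tilde w')+o(1).$$

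Compare $Y(w)$ with $\frac12\sqrt\lambda\,H(\tilde w)$ using (1), (10) and (5). The error is $o(\sqrt d)$ because $\log|B_d|=O(d)$. Lemma 1 gives

$$\Gamma\le\tfrac12\kappa\sqrt\lambda. \tag{21}$$

Since $\lambda\le1$, the first assertion follows.

*Step 4: the labels.* Put $\zeta_j=\operatorname{sign}(w_j\cdot x)-\chi(u\cdot x/r)$. We have $E[\operatorname{sign}(U+G)\mid U]=\chi(U)$. Hence (20) with $q=0$ shows that $E\zeta_i\zeta_j\to0$ uniformly for $i\ne j$. As $k\to\infty$, the average of the $\zeta_j$ tends to zero in mean square.

Now average the identities

$$1-2\mathcal E(w_j)=E[(2y-1)\operatorname{sign}(w_j\cdot x)]$$

over $j$. Whatever the labels are, the limit satisfies $|1-2p|\le E\chi(|U|)$.

For symmetric inputs, Lemma 4 applies to each $u\cdot x/r$, and its conclusion passes to the weak limit $U$. Thus

$$\lambda\le1-(1-2p)^2=4p(1-p)\le4\bar\sigma^2,$$

and (21) gives the second assertion. ∎

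## 8 The Lower Bound and the Sample Size

**Lemma 5 (Gaussian lower bound)** *For every $\delta>0$ there are sets $A_d\subseteq\mathcal W$ with $\log|A_d|=O(d)$ and $\liminf E\max_{A_d}Z/\sqrt d\ge\kappa/2-\delta$.*

*Proof.* By Lemma 1, for large $d$ there is a finite $B\subseteq\mathcal W$ with $\log|B|=O(d)$ and $E\max_BH\ge(\kappa-2\delta)\sqrt d$. Let $\hat w$ maximize $H$ on $B$.

If $O$ is an independent uniform rotation, $O\hat w$ is uniform on the sphere. By Corollary 2(a), we can therefore fix $O$ so that $P(O\hat w\in\mathcal G)\ge1/2$. Put $B'=\{w\in B:Ow\in\mathcal G\}$. The maxima of $H$ on $B$ and $B'$ agree with probability at least $1/2$, and each has variance at most 1. Their means thus differ by at most a constant.

Take $A_d=OB'$. For $w,w'\in A_d$ and fixed $\beta,\beta'$, (13) gives $\psi(\beta w+\beta'w')=1+o(1)$. As in Step 3 above, it follows that

$$\Delta(w,w')=\arccos(w\cdot w')/\pi+o(1)$$

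uniformly on $A_d$. Now apply (5) to $H/2$ and $Y$, using the rotation invariance of $H$. ∎

*Proof of Theorems 1 and 2.* Fix $\bar\sigma$ and $\delta$. By Young's inequality, the error in Lemma 2 with $L=L_\delta$ is at most $\delta\bar\sigma\sqrt{nd}+C_\delta d$. Lemmas 2 and 3 and Theorem 4 therefore give

$$E\sup_{\mathcal W(\bar\sigma)}(\pm S)\le(\kappa+2\delta+o(1))\,\bar\sigma\sqrt{nd}+C_\delta d \tag{22}$$

whenever the set is nonempty. The $o(1)$ is uniform in $n$, and $C_\delta$ does not depend on $\bar\sigma$. For $\bar\sigma=1/2$ no symmetry is needed. Changing one sample changes each supremum by at most 1, so each has variance at most $n$ by the Efron–Stein inequality.

When $n/d\to\infty$, (22) with $\bar\sigma=1/2$ gives the upper bound on the mean in Theorem 1. Lemmas 2 and 5 give the lower bound. The variance bound then gives convergence in mean and in probability.

For Theorem 2, apply (22) to $\bar\sigma_j=\tau(1+\delta)^j$, $j\geq0$, stopping at the first value that is at least $1/2$. By Chebyshev's inequality, with probability tending to one none of these finitely many suprema exceeds its mean by $\delta\tau\sqrt{nd}$. Every $w$ belongs to some $\mathcal W(\bar\sigma_j)$ with $\bar\sigma_j\le(1+\delta)\max(\sigma(w),\tau)$. Renaming $\delta$ gives (8).

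It remains to allow a bias in Theorem 1. We may center $x$, and the lower bound is then inherited. For the upper bound we replace Lemma 3 by the usual estimates for a class of VC dimension $O(d)$ [4, Chapter 13]. For fixed $\rho\le1/2$, there is a set of $\exp(Cd\log(1/\rho))$ nets that is $\rho$-dense for $\Delta$. Once $n/d$ is large, restricting to it changes the expected supremum of $\pm S$ by at most $C\sqrt{nd\rho\log(1/\rho)}$. Lemma 2 applies unchanged.

In Step 1 of Theorem 4, subdivide also by $\arctan b$, so that $b\to b_0\in[-\infty,\infty]$ uniformly on $B_d$. If $b_0$ is infinite, then $\Delta\to0$ by Chebyshev's inequality. If $b_0$ is finite and $a=1$, then $\Delta\to0$ because $e_d\cdot x$ has density at most $C$. In both cases $\Gamma=0$. Otherwise Steps 2 and 3 apply with $\lambda=Ee^{-(U-b_0/r)^2/2}\le1$. ∎

*Proof of Corollary 1.* If $\theta>\kappa^2$, choose $\delta$ so that $\gamma=1-(\kappa+\delta)/\sqrt\theta$ is positive. Then (8) with $\tau=\epsilon$ implies (9) with $K=\max(1,C_\delta/(\gamma\theta))$.

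If $\theta<\kappa^2$, Theorem 1 shows that for all small $\epsilon$ the mean of the largest gap has lower limit strictly above $\epsilon/2$ as $d\to\infty$. Its variance is at most $1/n$. Once $K\epsilon\le1/2$, the denominator in (9) is at most $1/2$, so (9) fails with probability tending to one. ∎

*Remark 3.* The mean bundle size of [26] cannot locate this threshold, even when it is evaluated exactly. Take normal inputs and independent fair labels, so that $Z/\sigma$ is the process $H$. Theorem 2 of [26] bounds $P(\max H>b)$ from below by

$$\frac{(1-\Phi(b))^2}{P(H(w)>b,\ H(w')>b)},$$

where $w,w'$ are independent and uniform. At $b^2=\theta d$, the pairs with overlap near $q>0$ show that this ratio is at most

$$\exp\Big(-d\Big[\frac{\theta\,\xi(q)}{1+\xi(q)}+\frac12\log(1-q^2)\Big]+o(d)\Big).$$

The bracket is positive for small $q$, since $\xi'(0)>0$. The bundle estimate is thus exponentially small for every $\theta>0$, whereas the true probability tends to one for $\theta<\kappa^2$.

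## 9 Summary and Conclusions

For a perceptron with centered log-concave inputs, large $d$ and small $\epsilon$, the number of samples needed to bring every training error within $\epsilon$ of the true error is

$$n_c\sim\frac{\kappa^2}4\,\frac d{\epsilon^2}=1.189\ldots\,\frac d{\epsilon^2}.$$

For symmetric inputs and the normalized criterion (9), it is

$$n_c\sim\kappa^2\,\frac d{\epsilon^2}=4.758\ldots\,\frac d{\epsilon^2}.$$

Neither coefficient depends on the particular density or on the labels. The estimate of Turmon and Fine is about 13 percent above the second value.

The common answer has two causes. First, weight space splits into $e^{o(d)}$ cells, and on the piece that carries the supremum all departure from normality is a single random bias. Second, a random bias only makes threshold units agree more often.

Three matters are left open: the rate of convergence, the sharp constant for nets whose error is of order $d/n$, and whether some input law outside the log-concave class requires more samples than these.
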